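# LaRoLL: Robust Low-Rank Learning on Arbitrary Designs via Leverage Layering

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods for low-rank multivariate regression with outlying observations are known to be rate optimal only on regular designs. We give a polynomial-time estimator that needs no condition on the design. With $n$ observations, $m$ responses, a design of rank $q$, a coefficient matrix of rank $r$ and $J$ arbitrary outlying rows, its squared prediction error is of order $\sigma^2\{(q+m)(r+J)+J\log(en/J)\}$. This is the exact minimax rate on every design once $m\gtrsim q$. In that regime, for strongly convex losses, it removes both the regularity condition and the logarithmic gap from the main theorem of Hu, Liu, Wei, Mei and Sun. An information criterion makes the estimator adaptive, and minimax on regular designs for all $m$ and $q$. Under a lattice hardness hypothesis, some lower bound on $m$ that is polynomial in the number of predictors is unavoidable for arbitrary designs.

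## 1 Introduction

Regression with many responses is often simplified by a low-rank coefficient matrix and disturbed by a few anomalous observations. The RoLL framework of Hu, Liu, Wei, Mei and Sun [15] models both features. Given a design $X\in\mathbb R^{n\times p}$ of rank $q\ge1$ and a data-dependent loss $l$ on $\mathbb R^{n\times m}$, the target is

$$\eta^*=XB^*+C^*,\tag{1}$$

where $B^*$ has rank $r^*$ and $C^*$ has $J^*$ nonzero rows. Their main result, Theorem 4.3 of [15], states that each fixed point of a proximal algorithm satisfies

$$\mathbb E\|\hat\eta-\eta^*\|_F^2\lesssim\sigma^2\{(q+m)r^*+(m+\log n)J^*+1\},\tag{2}$$

under a regularity condition linking the loss, the penalties and the design. Their minimax lower bound has order $\sigma^2\mathcal R^*$, where

$$\mathcal R^*=(q+m)r^*+h(J^*),\qquad h(t)=tm+t\log(en/t),\quad h(0)=0.$$

The two bounds differ by a logarithm. More seriously, the regularity condition is essential to (2): one corrupted leverage point can raise the error of RoLL to order $nm$ (Proposition 3.1). Global minimizers of nonconvex criteria avoid this failure [17, 15], but no efficient way to find them is known. Singular value thresholding of the responses is efficient and ignores the design, but it gives only $\sigma^2(n+m)(r^*+J^*)$ [6].

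Our **contributions** are the following.

(1) We introduce *layered robust low-rank learning* (LaRoLL). On every design, its fixed points and its iterates after logarithmically many steps have error of order $\sigma^2(\mathcal R^*+qJ^*+1)$. The positions, directions and sizes of the outliers are unrestricted.

(2) An information criterion adapts to $J^*$ and removes the term $qJ^*$ on regular designs. The selected estimator is exactly minimax on **every** design when $m\gtrsim q$ or $r^*\gtrsim J^*$.

(3) The method runs in polynomial time. Under a lattice hardness hypothesis, no efficient estimator is minimax on all designs when $m$ is a sufficiently small power of $p$.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms. The orthogonal projector onto a subspace $V$ is $P_V$. For $T\subset[n]$, $\mathbb R^T$ is the space of vectors supported on $T$, and $I_T$ is its projector. The set of nonzero rows of $C^*$ is $S$. The symbols $C$ and $\lesssim$ refer to universal constants.

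## 2 Related Work

**Robust Low-rank Regression.** Without outliers, rank-penalized regression is efficient and optimal on every design [6]. She and Chen [17] introduced model (1) for the squared loss, and [15] extended the analysis to fixed points and general losses. The guarantees for the coefficient matrix in [14, 19] assume sub-Gaussian random designs.

**Irregular Designs.** Hard thresholding tolerates adversarial outliers under subset strong convexity [4]. Chen et al. [7] allow arbitrary bounded covariates, but their outliers occur at random positions. Projecting out $X$ turns (1) into a sparse regression whose Gram matrix has $q$ zero eigenvalues. The closest algorithmic work we know is therefore the rescaled Lasso of Kelner et al. [16]. For one response and Gaussian covariates with $q$ exceptional eigenvalues, its error scales as $(J^4+qJ^2)\log n$ at sparsity $J$. To our knowledge, no earlier polynomial-time method attains $\mathcal R^*$ on all designs throughout the range $m\gtrsim q$.

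**Techniques.** Reweighting few rows to reduce all leverage scores is due to Cohen et al. [8]. The trade between outlier counts and dimensions appears in [12, 3]. Alternating a fitting step with an approximate projection follows Hegde et al. [13]. Our row selection combines spectral filtering [10] with the primal-dual accounting of [1]. Sorted thresholds are the usual source of the factor $\log(en/J)$ [2, 19]. The new ingredients are the nested layers and the associated Lemmas 3.3, A.1 and A.2.

**Computational Lower Bounds.** Hardness results for sparse regression on irregular designs include [21, 11]. Our reduction applies the polynomial approximation idea of Daniely [9] to the periodic functions arising from continuous LWE [5, 18].

## 3 LaRoLL: Layered Robust Low-Rank Learning

We first show why the estimator has to change.

**Proposition 3.1.** *Let $n\ge2$, and take the squared loss with standard Gaussian noise. Let RoLL use the $\ell_1$, SCAD or MCP penalty, with $\lambda_B,\lambda_C\ge5\sqrt m$. There is an instance with $p=r^*=J^*=1$ on which, with probability at least $1/2$, RoLL has a fixed point with squared error $\gtrsim nm$. For the $\ell_1$ penalty, all fixed points have this error.*

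Here $\mathcal R^*\asymp m+\log n$. A natural repair is to reweight about $qJ$ rows, so that every leverage score falls below $1/J$, and to fit those rows freely. That costs $qJm$ parameters. We instead give different directions in the response space different sets of free rows, with $O((q+m)J)$ free entries in total.

**Layers.** A weight matrix is a diagonal $W$ with entries in $[0,1]$. Its leverage scores $\tau_i(W)$ are the diagonal entries of the projector onto $\operatorname{col}(W^{1/2}X)$. The following is a constructive form of the lemma of [8].

**Lemma 3.2.** *For $\mathcal I\subset[n]$ and $0<\alpha\le1$, some weight matrix $W$ vanishes outside $\mathcal I$, has $\tau_i(W)\le\alpha$ for all $i$, and equals one on all but $4q/\alpha$ rows of $\mathcal I$. For rational input it can be found in polynomial time.*

Fix $\omega\in\{q+m,\ n+m\}$. Put $\omega_0=q+m$ and $\omega_k=2^k\omega$ for $k\ge1$. Let $K$ be the first $k\ge1$ with $\omega_k\ge n$.

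Set $W_0=I$, $H_0=\emptyset$ and $H_K=[n]$. For $1\le k<K$, obtain $W_k$ from Lemma 3.2 with $\mathcal I=[n]\setminus H_{k-1}$ and $\alpha=q/\omega_k$. Let $H_k=\{i:(W_k)_{ii}<1\}$. Define the nested spaces

$$V_{-1}=\{0\},\qquad V_k=\operatorname{col}(X)+\mathbb R^{H_k}\quad(0\le k\le K).$$

Since $|H_k\setminus H_{k-1}|\le4\omega_k$, we have

$$\dim V_k+m\le9\omega_k.\tag{3}$$

Let $P_k$ project onto $\operatorname{col}(W_k^{1/2}X)$, and let $s_k(D)$ count the eigenvalues of $I_DP_kI_D$ above $1/2$. It measures in how many directions outliers on $D$ can imitate the regression signal. Define

$$\xi(D)=\sum_{k=0}^{K-1}\omega_{k+1}s_k(D),\qquad \xi_J=\max_{|D|\le9J}\xi(D),\qquad s(t)=\max_{|D|\le t}s_0(D).$$

**Lemma 3.3.** *For every design, $\xi(D)\le14(q+m)|D|$ if $\omega=q+m$, and $\xi(D)=2(n+m)s_0(D)$ if $\omega=n+m$.*

**Descriptions.** A *description* of $\eta\in\mathbb R^{n\times m}$ consists of a row set $T$ and an orthogonal decomposition $\mathbb R^m=U_{-1}\oplus\dots\oplus U_K$ such that

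$$\eta u\in V_k+\mathbb R^T\quad\text{for all }u\in U_k.$$

For a described matrix, set

$$\operatorname{cost}(\eta)=\sum_{k\ge0}\omega_k\dim U_k,\qquad \operatorname{df}(\eta)=\operatorname{cost}(\eta)+h(|T|).$$

For example, $\eta^*$ has a description with $T=S$, $U_{-1}=\ker B^*$, $U_0=U_{-1}^\perp$ and $\operatorname{df}=\mathcal R^*$.

Decompositions will be built as follows. Given subspaces $G_{k_0},\dots,G_K=\mathbb R^m$, let $F_k=\bigcap_{j\ge k}G_j$. Their *flag decomposition* is $U_{k_0}=F_{k_0}$ and $U_k=F_k\cap F_{k-1}^\perp$ for $k>k_0$. It satisfies

$$U_k\subset G_k,\qquad \dim U_k\le\operatorname{codim}G_{k-1}\quad(k>k_0).\tag{4}$$

**The iteration.** Let

$$\mathcal N=\big\{G:\ \|P_{V_k}G\|_2^2\le\omega_k\text{ for }0\le k\le K,\ \ \|I_TG\|_F^2\le h(|T|)\text{ for all }T\big\},$$

and define the norm $\Omega(\Delta)=\max_{G\in\mathcal N}\langle G,\Delta\rangle$. Given $J\in\{0,\dots,n\}$ and $\lambda,\theta>0$, start from $\eta_0=0$ and iterate

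$$M_t=\arg\min_M\{l(M)+\lambda\Omega(M-\eta_t)\},\qquad \eta_{t+1}=\operatorname{Comp}(M_t).\tag{5}$$

To define the compression $\operatorname{Comp}(M)$, put $t_k=\theta\omega_{k+1}$ for $0\le k<K$. For a row set $T$, let $Q_{k,T}$ project onto the orthogonal complement of $\operatorname{col}(W_k^{1/2}X)+\mathbb R^T$, and let

$$R_k=Q_{k,T}W_k^{1/2}M.$$

Let $\Pi_k(t)$ project onto the span of the left singular vectors of $R_k$ with squared singular value above $t$. The *score matrix* and its trace are

$$\Sigma_T=\int_0^{t_0}\Pi_0(t)\,dt+\sum_{k=1}^{K-1}t_k\Pi_k(t_k),\qquad \Psi(T)=\operatorname{tr}\Sigma_T.$$

The integral is $R_0R_0^\top$ with its eigenvalues capped at $t_0$. Rows in $T$ have zero score.

**Algorithm 1: $\operatorname{Comp}(M)$.**

1. *Rows.* Start with $T=\emptyset$ and a balance of zero for each row. Raise the balances at rates $(\Sigma_T)_{ii}$ until a row outside $T$ has balance one, and add that row to $T$. Perform $8J$ such rounds, stopping early if $\Psi(T)=0$. Keep the visited set $T$ with the smallest $\Psi(T)$.
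2. *Levels.* For $0\le k<K$, let $G_k$ be the orthogonal complement of the right singular vectors of $R_k$ with squared singular value above $t_k$. Let $U,U_1,\dots,U_K$ be the flag decomposition of $G_0,\dots,G_K=\mathbb R^m$.
3. *Rank.* Let $F=(I-I_T-Q_{0,T})MP_U$. Let $U_0$ be spanned by its right singular vectors with squared singular value above $\theta\omega_0$. Put $U_{-1}=U\cap U_0^\perp$.
4. Return $\sum_{k=-1}^K P_{V_k+\mathbb R^T}\,M\,P_{U_k}$, with the description $(T,U_{-1},\dots,U_K)$.

## 4 Theoretical Analysis

We assume that $l$ is differentiable and that, for some $0<\mu\le1$ and all $\eta,\eta'$,

$$\frac\mu2\|\eta-\eta'\|_F^2\le l(\eta)-l(\eta')-\langle\nabla l(\eta'),\eta-\eta'\rangle\le\frac12\|\eta-\eta'\|_F^2.\tag{6}$$

As in [15], the effective noise $\mathcal E=-\nabla l(\eta^*)$ is centered and sub-Gaussian: $\|\langle\mathcal E,\Delta\rangle\|_{\psi_2}\le\sigma\|\Delta\|_F$ for all $\Delta$. Its entries may be dependent.

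The squared loss has $\mu=1$. The logistic deviance is covered when the entries of $\eta^*$ lie in a known bounded interval. Continuing it quadratically outside that interval gives (6) and leaves $\mathcal E$ unchanged.

Throughout, $\lambda=A\sigma$ and $\theta=(A'\lambda/\mu)^2$, where $A$ and $A'$ are sufficiently large universal constants. Put

$$t_*=\big\lceil\log_2\big(nm+\|\nabla l(0)\|_F^2/\sigma^2\big)\big\rceil .$$

### 4.1 Non-asymptotic Analysis on Arbitrary Designs

**Theorem 4.1.** *Let $X$ be any design and let $J\ge J^*$. Let $\hat\eta$ be any fixed point of (5), or any iterate $\eta_t$ with $t\ge t_*$. If $\omega=q+m$, then*

$$\mathbb E\|\hat\eta-\eta^*\|_F^2\lesssim\frac{\sigma^2}{\mu^2}\big\{(q+m)r^*+h(J)+qJ+1\big\}.\tag{7}$$

*If $\omega=n+m$, the same bound holds with $n\,s(9J)$ in place of $qJ$.*

For the instance of Proposition 3.1, bound (7) has order $m+\log n$.

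### 4.2 Model Selection and Exact Minimax Optimality

Let $\mathcal M$ be a finite list containing the fits $\eta_{t_*}$ for all $J\in\{0,\dots,n\}$ and both values of $\omega$. It may also contain other described matrices, which may depend on the data. In the spirit of the predictive information criterion of [17, 15], select

$$\check\eta\in\arg\min_{\eta\in\mathcal M}\Big\{l(\eta)+\frac{2\lambda^2}{\mu}\operatorname{df}(\eta)\Big\}.\tag{8}$$

**Theorem 4.2.** *For every design,*

$$\mathbb E\|\check\eta-\eta^*\|_F^2\lesssim\frac{\sigma^2}{\mu^3}\Big[\mathcal R^*+\min\{qJ^*,\ n\,s(9J^*)\}+1\Big].\tag{9}$$

*Moreover,*

$$\mathbb E\|\check\eta-\eta^*\|_F^2\lesssim\frac1{\mu^2}\Big[\mathbb E\min_{\eta\in\mathcal M}\big\{\|\eta-\eta^*\|_F^2+\sigma^2\operatorname{df}(\eta)\big\}+\sigma^2(\mathcal R^*+1)\Big].\tag{10}$$

**Corollary 4.3.** *Take the squared loss and independent Gaussian noise entries of variance $\asymp\sigma^2$. Suppose that $1\le J^*\le n/2$, $1\le r^*\le q\wedge m$ and $(q+m-r^*/2)r^*\ge16$. On every design, $\check\eta$ attains the minimax rate $\sigma^2\mathcal R^*$ whenever*

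$$q\lesssim m+\log(en/J^*),\qquad\text{or}\qquad J^*\lesssim r^*,\qquad\text{or}\qquad s(9J^*)=0.$$

*Proof.* In each case the minimum in (9) is $\lesssim\mathcal R^*$. In the stated range, Theorem 4.4 of [15] bounds the minimax risk below by a constant times $\sigma^2\mathcal R^*$ when $X$ has orthonormal columns. The set of signals (1) depends only on $\operatorname{col}(X)$, so this lower bound holds for every design. ∎

The condition $s(9J^*)=0$ is subset strong convexity: deleting any $9J^*$ rows leaves at least half of $\|Xb\|^2$, for every $b$. Bound (10) also shows that nothing is lost relative to (2). Under the regularity condition of [15], adding a thresholded RoLL fixed point to $\mathcal M$ makes $\check\eta$ satisfy both (2) and (9); see Remark A.4.

## 5 Polynomial-Time Computation and Its Limits

The iteration contracts geometrically down to the statistical error. Write $\mathcal R_J=(q+m)r^*+h(J)+\xi_J$ and

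$$e_t=\|\eta_t-\eta^*\|_F^2+\theta\operatorname{cost}(\eta_t).$$

**Theorem 5.1.** *There is a random variable $\zeta\ge0$ with $\mathbb P\{\zeta>C\sigma(1+u)\}\le Ce^{-u^2}$ for $u\ge0$ such that, for $J\ge J^*$ and all $t$,*

$$e_{t+1}\le\tfrac12e_t+C\mu^{-2}(\sigma^2\mathcal R_J+\zeta^2).\tag{11}$$

Each iteration uses $O((J+1)K)$ singular value decompositions and one convex program, and $K\le1+\log_2n$. The set $\mathcal N$ has a separation oracle based on singular value decompositions and sorting row norms. Hence the convex program is solvable in polynomial time given a first-order oracle for $l$. An error of $\sigma/\mu$ in $M_t$ adds only $O(\sigma^2/\mu^2)$ to (11). As usual, we treat matrix factorizations as exact.

We next show that a requirement on $m$ is necessary for arbitrary designs. Let $v$ be uniform on the unit sphere of $\mathbb R^N$. A continuous LWE sample is a pair $(a,z)$ with

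$$a\sim N(0,I_N/2\pi),\qquad z=2\sqrt N\langle a,v\rangle+\varepsilon\bmod1,\qquad\varepsilon\sim N(0,1/(2\pi N^2)).$$

In a null sample, $z$ is uniform on $[0,1)$ and independent of $a$.

**Hypothesis H.** For some $c_*>0$, no randomized algorithm running in time $e^{c_*N}$ distinguishes the two kinds of samples with advantage $1/2$ for all large $N$.

Worst-case lattice problems reduce to this problem by a quantum reduction [5].

**Theorem 5.2.** *Assume Hypothesis H. For each $b\ge1$ there is $c>0$ with the following property. No randomized estimator that receives $(X,Y,J)$, and runs in time $O(L^b)$ on inputs of length $L$, satisfies*

$$\mathbb E\|\hat\eta-\eta^*\|_F^2\le p^c\{p+m+h(J)\}\tag{12}$$

*for all large $p$, with $m=\lceil p^c\rceil$, uniformly over $n$, $J$, rational designs, signals with $r^*\le1$ and $J^*\le J$, and noise $Y-\eta^*$ with independent centered entries bounded by $2$.*

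## 6 Conclusion

When the number of responses is at least of the order of the design rank, robust low-rank prediction can be carried out in polynomial time at the exact minimax rate, whatever the design. With fewer responses, an irregular design costs at most $O(q)$ additional degrees of freedom per outlier.

## A Technical Details

### A.1 Proof of Theorems 4.1 and 5.1

We use three lemmas, proved in Appendices A.3–A.5.

**Lemma A.1 (Compression).** *Let $J\ge J^*$ and $M=\eta^*+Z$, with $Z$ arbitrary. Then $\eta=\operatorname{Comp}(M)$ has $|T|\le8J$ and*

$$\|M-\eta\|_F^2+\theta\operatorname{cost}(\eta)\le2812\|Z\|_F^2+\theta\omega_0r^*+15\theta\xi_J.$$

**Lemma A.2 (Compatibility).** *If $\Delta$ has a description with row set $D$, then*

$$\Omega(\Delta)\le3\{5\operatorname{cost}(\Delta)+\xi(D)+h(|D|)\}^{1/2}\|\Delta\|_F.$$

**Lemma A.3 (Noise).** *There is a random variable $\zeta$ with the tail bound of Theorem 5.1 such that, for both values of $\omega$:*

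*(i) the Frobenius distance from $\mathcal E$ to $\lambda\mathcal N$ is at most $\zeta$;*

*(ii) $|\langle\mathcal E,\Delta\rangle|\le(\lambda\sqrt{\operatorname{df}(\Delta)}+\zeta)\|\Delta\|_F$ for every described $\Delta$;*

*(iii) $\|\mathcal E\|_F\le\sqrt{nm}\,\zeta$.*

A description of $\eta$ yields one of $\eta-\eta^*$. Replace $T$ by $T\cup S$, keep $U_{-1}\cap\ker B^*$ at level $-1$, and move its orthogonal complement within $U_{-1}$ to level $0$. Since $h$ is increasing and concave on $[0,n]$,

$$\operatorname{cost}(\eta-\eta^*)\le\operatorname{cost}(\eta)+\omega_0r^*,\qquad\operatorname{df}(\eta-\eta^*)\le\operatorname{df}(\eta)+\mathcal R^*.\tag{A.1}$$

Let $Z=M_t-\eta^*$. Optimality in (5) gives $-\nabla l(M_t)=\lambda G$, where $G\in\mathcal N$ and $\langle G,M_t-\eta_t\rangle=\Omega(M_t-\eta_t)$. By Lemma A.3(i), $\|\mathcal E-\lambda G^*\|_F\le\zeta$ for some $G^*\in\mathcal N$. In particular $\langle G^*-G,M_t-\eta_t\rangle\le0$. Strong convexity now gives

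$$\mu\|Z\|_F^2\le\lambda\langle G^*-G,Z\rangle+\zeta\|Z\|_F\le2\lambda\Omega(\eta_t-\eta^*)+\zeta\|Z\|_F.$$

The row set of $\eta_t-\eta^*$ has at most $9J$ elements. By Lemma A.2 and (A.1),

$$\Omega(\eta_t-\eta^*)\le9\{\operatorname{cost}(\eta_t)+\mathcal R_J\}^{1/2}\|\eta_t-\eta^*\|_F\le\frac9{2\sqrt\theta}(e_t+\theta\mathcal R_J).$$

Combining these inequalities with $\sqrt\theta=A'\lambda/\mu$ yields

$$\|Z\|_F^2\le\frac{18}{A'}(e_t+\theta\mathcal R_J)+\frac{\zeta^2}{\mu^2}.$$

Lemma A.1 and the triangle inequality give $e_{t+1}\le5626\|Z\|_F^2+30\theta\mathcal R_J$. This proves (11) when $A'\ge36\cdot5626$.

At a fixed point, use the description returned by Comp. The same argument applies with $e_{t+1}=e_t$. For the iterates, $e_0=\|\eta^*\|_F^2$. By (6) and Lemma A.3(iii), $\mu\|\eta^*\|_F\le\|\nabla l(0)\|_F+\sqrt{nm}\,\zeta$, so $2^{-t_*}e_0\le2(\sigma^2+\zeta^2)/\mu^2$. In both cases,

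$$\|\hat\eta-\eta^*\|_F^2+\theta\operatorname{cost}(\hat\eta)\lesssim\mu^{-2}\{\sigma^2(\mathcal R_J+1)+\zeta^2\}.\tag{A.2}$$

Take expectations and apply Lemma 3.3, using $s(9J)\le9J$ and $mJ\le h(J)$. This proves Theorem 4.1. ∎

### A.2 Proof of Theorem 4.2

Let $\eta\in\mathcal M$ and $\Delta=\eta-\eta^*$. By Lemma A.3(ii) and (A.1),

$$|\langle\mathcal E,\Delta\rangle|\le\frac\mu4\|\Delta\|_F^2+\frac2\mu\{\lambda^2\operatorname{df}(\eta)+\lambda^2\mathcal R^*+\zeta^2\}.$$

Let $\Phi(\eta)$ be the criterion in (8) minus $l(\eta^*)$, and let $\rho=2(\lambda^2\mathcal R^*+\zeta^2)/\mu$. Then (6) gives

$$\frac\mu4\|\Delta\|_F^2-\rho\le\Phi(\eta)\le\frac34\|\Delta\|_F^2+\frac{4\lambda^2}\mu\operatorname{df}(\eta)+\rho.$$

Since $\Phi(\check\eta)\le\Phi(\eta)$,

$$\|\check\eta-\eta^*\|_F^2\le\frac3\mu\|\eta-\eta^*\|_F^2+\frac{16}{\mu^2}\{\lambda^2\operatorname{df}(\eta)+\lambda^2\mathcal R^*+\zeta^2\}.$$

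This proves (10). For (9), take $\eta$ to be the fit with $J=J^*$ and either value of $\omega$. Then use (A.2), Lemma 3.3 and $h(|T|)\le8h(J^*)$. ∎

**Remark A.4.** Assume also the hypotheses of Theorem 4.3 of [15], including $\|X\|_2\le1$. Treat $\mu$ and the constants in those hypotheses as fixed, and let $(\hat B,\hat C)$ be a RoLL fixed point. Take $b=1/\vartheta$ and $a=2/\delta+2/\vartheta$ in inequality (A.6) of [15], and add their regularity condition. Their penalty $P_H(t;\lambda)$ is at least $(t^2\wedge\lambda^2)/2$. Hence

$$\sum_i\|\hat c_i-c_i^*\|^2\wedge\lambda_C^2+\sum_j\sigma_j^2(\hat B-B^*)\wedge\lambda_B^2$$

has expectation bounded as in (2), where $\sigma_j(\cdot)$ denotes singular values. By Weyl's inequality, deleting $C^*$ and $B^*$ from this expression increases it by at most $J^*\lambda_C^2+r^*\lambda_B^2$.

Now hard-threshold the rows of $\hat C$ at $\lambda_C$ and the singular values of $\hat B$ at $\lambda_B$. For the resulting fit, the expected squared error plus $\sigma^2\operatorname{df}$ is bounded as in (2). If this fit belongs to $\mathcal M$, then (10) gives (2) for $\check\eta$.

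### A.3 Proof of Lemma A.1

**Step 1: a restricted eigenvalue bound outside few directions.** Let $T\subset D$ and $0\le k<K$. We claim that, on a subspace of $\mathbb R^{D\setminus T}$ of codimension at most $s_k(D)$,

$$\|c\|\le\sqrt2\,\|Q_{k,T}c\|.\tag{A.3}$$

By the definition of $s_k(D)$, the inequality $\|c'\|^2\le2\|(I-P_k)c'\|^2$ holds on a subspace $\mathcal H\subset\mathbb R^D$ of codimension $s_k(D)$. Also $Q_{k,T}c=(I-P_k)(c+\Lambda c)$, where $\Lambda c\in\mathbb R^T$ is the minimum-norm minimizer of $\|(I-P_k)(c+\cdot)\|$. The map $\Lambda$ is linear and $\|c\|\le\|c+\Lambda c\|$. Thus (A.3) holds whenever $c+\Lambda c\in\mathcal H$.

**Step 2: large residual directions have mass on the outliers.** Let $\nu(t)=\#\{j:100\sigma_j^2(Z)>t\}$. We claim that, for every $T$, $0\le k<K$ and $t>0$,

$$\operatorname{tr}(I_S\Pi_k(t))\ge\tfrac14\{\operatorname{tr}\Pi_k(t)-s_k(S\cup T)-\nu(t)\}.\tag{A.4}$$

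Let $u$ range over the span of the right singular vectors corresponding to $\Pi_k(t)$. Write $y=R_ku=v+z$, where

$$v=Q_{k,T}c,\qquad c=I_{S\setminus T}W_k^{1/2}C^*u,\qquad z=Q_{k,T}W_k^{1/2}Zu.$$

After imposing at most $s_k(S\cup T)+\nu(t)$ linear constraints on $u$, the vector $c$ satisfies (A.3) and $\|Zu\|^2\le t\|u\|^2/100$. The latter gives $\|z\|\le\|y\|/10$. Moreover, $\|I_Sv\|\,\|c\|\ge\langle v,c\rangle=\|v\|^2$, so $\|I_Sv\|\ge\|v\|/\sqrt2$. Therefore

$$\|I_Sy\|\ge(0.9/\sqrt2-0.1)\|y\|\ge\|y\|/2.$$

The map $u\mapsto y$ is injective into the range of $\Pi_k(t)$. Summing over an orthonormal basis of the image of the constrained subspace proves (A.4).

We have $\int_0^\infty\nu=100\|Z\|_F^2$. For $k\ge1$, $t_k=2t_{k-1}$ gives $t_k\nu(t_k)\le2\int_{t_{k-1}}^{t_k}\nu$. Integrating and summing (A.4), we obtain, for $|T|\le8J$,

$$\operatorname{tr}(I_S\Sigma_T)\ge\tfrac14\{\Psi(T)-\theta\xi_J-200\|Z\|_F^2\}.\tag{A.5}$$

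**Step 3: row selection.** The selected set satisfies

$$\Psi(T)\le2\theta\xi_J+400\|Z\|_F^2.\tag{A.6}$$

Otherwise every visited set violates (A.6), and the procedure does not stop early. By (A.5), at least one eighth of each increase in balance then goes to $S$. Run one extra round from the last visited set. After $8J+1$ rounds the total balance is at least $8J+1$, so the balance on $S$ exceeds $J$. This is impossible, because $|S|\le J$ and no balance exceeds one.

**Step 4: the levels $k\ge1$.** Let $a_k=\operatorname{codim}G_k$. Then

$$\Psi(T)=\|R_0P_{G_0}\|_F^2+\sum_{k=0}^{K-1}t_ka_k.$$

Since $W_k$ equals one outside $H_k$, the distance from $Mu$ to $V_k+\mathbb R^T$ is at most $\|R_ku\|$. By (4), for $1\le k<K$,

$$\|(M-\eta)P_{U_k}\|_F^2\le t_ka_{k-1}=2t_{k-1}a_{k-1}.$$

The left side vanishes for $k=K$. Also $\theta\omega_k\dim U_k\le t_{k-1}a_{k-1}$ for $1\le k\le K$. Hence

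$$\|R_0P_U\|_F^2+\sum_{k\ge1}\big\{\|(M-\eta)P_{U_k}\|_F^2+\theta\omega_k\dim U_k\big\}\le3\Psi(T).\tag{A.7}$$

**Step 5: the rank step.** By orthogonality, $\|(M-\eta)P_U\|_F^2=\|R_0P_U\|_F^2+\|FP_{U_{-1}}\|_F^2$.

Let $U'\subset U$ be a subspace of codimension at most $r^*+s_0(S\cup T)$ on which $B^*u=0$ and $c=I_{S\setminus T}C^*u$ satisfies (A.3) with $k=0$. For $u\in U'$ we have $Q_{0,T}c=R_0u-Q_{0,T}Zu$, so

$$\|Fu\|\le\|c\|+\|Zu\|\le\sqrt2\|R_0u\|+(1+\sqrt2)\|Zu\|.$$

Singular value hard thresholding minimizes $\|F-F'\|_F^2+\theta\omega_0\operatorname{rank}F'$ over $F'$. Comparing with $F'=F-FP_{U'}$ gives

$$\|FP_{U_{-1}}\|_F^2+\theta\omega_0\dim U_0\le4\Psi(T)+12\|Z\|_F^2+\theta\omega_0r^*+\theta\xi_J.$$

Add (A.7) and apply (A.6). ∎

### A.4 Proof of Lemma A.2

Let $b_j=\dim U_j$. We construct subspaces $G_k\subset\mathbb R^m$ such that every $u\in G_k$ admits a decomposition

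$$\Delta u=v+c,\qquad v\in V_k,\quad c\in\mathbb R^D,\quad\|c\|\le\sqrt2\|\Delta u\|.\tag{A.8}$$

For the extreme levels, take $G_{-1}=U_{-1}$ and $G_K=\mathbb R^m$.

Fix $0\le k<K$, and let $u\in\bigoplus_{j<\max(k,1)}U_j$. For $k\ge1$ the matrix $W_k$ vanishes on $H_{k-1}$. So in all cases

$$W_k^{1/2}\Delta u=W_k^{1/2}X\beta+c$$

for some $\beta$ and some $c\in\mathbb R^D$, which may be chosen linearly in $u$. After at most $s_k(D)$ linear constraints, (A.3) with $T=\emptyset$ gives

$$\|c\|\le\sqrt2\|(I-P_k)c\|=\sqrt2\|(I-P_k)W_k^{1/2}\Delta u\|\le\sqrt2\|\Delta u\|.$$

The vector $\Delta u-c$ agrees with $X\beta$ outside $H_k$, so it lies in $V_k$. This gives (A.8) on a subspace $G_k$ with

$$\operatorname{codim}G_k\le s_k(D)+\sum_{j\ge\max(k,1)}b_j.$$

Let $U'_{-1},\dots,U'_K$ be the flag decomposition of these subspaces. We have $\sum_{k=0}^j\omega_{k+1}\le4\omega_j$ for $j\ge1$, so (4) gives

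$$\sum_{k\ge0}\omega_k\dim U'_k\le\omega_0\sum_{j\ge0}b_j+\xi(D)+4\sum_{j\ge1}\omega_jb_j\le5\operatorname{cost}(\Delta)+\xi(D).$$

Choose an orthonormal basis $(u_i)$ of $\mathbb R^m$ with $u_i\in U'_{k(i)}$, and write $\Delta u_i=v_i+c_i$ as in (A.8). For $G\in\mathcal N$,

$$\langle G,\Delta\rangle=\sum_i\langle Gu_i,v_i+c_i\rangle\le\sum_{i:\,k(i)\ge0}\sqrt{\omega_{k(i)}}\,\|v_i\|+\sqrt{2h(|D|)}\,\|\Delta\|_F.$$

Use $\|v_i\|\le(1+\sqrt2)\|\Delta u_i\|$, the Cauchy–Schwarz inequality, and $(1+\sqrt2)^2+2<9$. ∎

### A.5 Proof of Lemma A.3

Let $g$ be a standard Gaussian $n\times m$ matrix. For a subset $\mathcal S$ of the Frobenius unit ball, put $w(\mathcal S)=\mathbb E\sup_{\Delta\in\mathcal S}|\langle g,\Delta\rangle|$. The tail form of Talagrand's comparison inequality [20, Sections 8.5–8.6] states that, for $u\ge0$,

$$\mathbb P\Big\{\sup_{\Delta\in\mathcal S}|\langle\mathcal E,\Delta\rangle|>C\sigma(w(\mathcal S)+u)\Big\}\le2e^{-u^2}.\tag{A.9}$$

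Let $\zeta$ be the smallest number satisfying (i)–(iii). It suffices to treat each part and each $\omega$ separately. Part (iii) follows from (A.9) applied to the unit ball.

For (i), each of $\|P_{V_k}g\|_2$ and $\|I_Tg\|_F$ is 1-Lipschitz in $g$. By (3), their means are at most $5\sqrt{\omega_k}$ and $\sqrt{h(|T|)}$. Gaussian concentration and $\binom nt\le e^{h(t)}$ give, for $u\ge2$,

$$\mathbb P\{g\notin(5+u)\mathcal N\}\le\sum_ke^{-u^2\omega_k/2}+\sum_{t\ge1}\binom nte^{-u^2h(t)/2}\le Ce^{-u^2/4}.$$

Thus the sets $\mathcal S_j=\{\Delta:\|\Delta\|_F\le1,\ \Omega(\Delta)\le j\}$ have $w(\mathcal S_j)\le Cj$. Apply (A.9) with $u+j$ in place of $u$, and sum over $j\ge1$. With probability at least $1-Ce^{-u^2}$,

$$\langle\mathcal E,\Delta\rangle\le C\sigma\{\Omega(\Delta)+1+u\}\quad\text{whenever }\|\Delta\|_F\le1.$$

The distance in (i) equals $\sup_{\|\Delta\|_F\le1}\{\langle\mathcal E,\Delta\rangle-\lambda\Omega(\Delta)\}$, so (i) follows for large $A$.

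For (ii), fix $T$ and the dimensions $b_k=\dim U_k$, $k\ge0$, which determine $\operatorname{df}$. If $\Delta$ has such a description and $\|\Delta\|_F\le1$, splitting its rows into $T$ and $T^c$ gives

$$\langle g,\Delta\rangle^2\le\|I_Tg\|_F^2+\sum_{k\ge0}b_k\|P_{I_{T^c}V_k}\,g\|_2^2.$$

By (3), the set of these matrices has $w\lesssim\sqrt{\operatorname{df}}$. Apply (A.9) with $u+\sqrt{2\operatorname{df}}$ in place of $u$. A union bound completes the proof, because

$$\sum_{T,(b_k)}e^{-2\operatorname{df}}\le\sum_{t=0}^ne^{-h(t)}\prod_{k\ge0}(1-e^{-2\omega_k})^{-1}\le C.\qquad∎$$

### A.6 Proof of Lemmas 3.2 and 3.3

With $0/0=0$, the leverage scores satisfy

$$\tau_i(W)=\max_\beta\frac{w_i(x_i^\top\beta)^2}{\sum_jw_j(x_j^\top\beta)^2}.\tag{A.10}$$

Thus lowering other weights cannot decrease $\tau_i$, and halving $w_i$ at most halves it.

*Proof of Lemma 3.2.* Let $\chi$ bound the ratio of $\|X\|_2$ to the smallest positive singular value of any nonzero row submatrix. Put $\Gamma=4q\chi^2/\alpha$. Start with unit weights on $\mathcal I$ and zero weights elsewhere. While some $\tau_i>\alpha$, do the following:

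- Halve $w_i$.
- Sort the positive weights together with the number $1$. If two consecutive values have ratio above $\Gamma$, set all weights below the highest such gap to zero.

By (A.10), every row with $0<w_i<1$ has $\tau_i>\alpha/2$ at all times.

Suppose a nonempty set $\mathcal B$ of positive weights is zeroed, leaving the set $\mathcal A$, and the rank of $W^{1/2}X$ drops by $d$. Just before this step, consider the vectors $W^{1/2}X\beta$ with $\beta$ in the row space of $X_{\mathcal A}$. They form a subspace of codimension $d$ in $\operatorname{col}(W^{1/2}X)$. Each has at most a fraction $\chi^2/\Gamma$ of its squared norm on $\mathcal B$. Hence

$$\frac\alpha2|\mathcal B|\le\sum_{i\in\mathcal B}\tau_i\le d+\frac\alpha4,$$

so $|\mathcal B|\le4d/\alpha$. If the final rank is $q'$, at most $4(q-q')/\alpha$ rows have been zeroed. At most $2q'/\alpha$ rows have weight in $(0,1)$, since the scores sum to $q'$. This proves the count.

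After each step, all positive weights are at least $\Gamma^{-n}$. So there are $O(n^2\log\Gamma)$ halvings. For rational $X$, clear denominators. The product of the nonzero squared singular values of an integer matrix is a positive integer, so $\chi=\|X\|_F^q$ is valid. Thus $\log\Gamma$ is polynomial in the input length. ∎

*Proof of Lemma 3.3.* If $\omega=n+m$, then $K=1$ and the claim is the definition. Let $\omega=q+m$, and fix $i\in H_j\setminus H_{j-1}$. For $1\le k<K$ there are three cases:

- If $k>j$, then $\tau_i(W_k)=0$.
- If $k=j$, then $\tau_i(W_k)\le q/\omega_j$.
- If $k<j$, then $W_k\succeq W_{j-1}$ and both give row $i$ weight one. By (A.10), $\tau_i(W_k)\le q/\omega_{j-1}$.

Therefore $\sum_{k=1}^{K-1}\omega_{k+1}\tau_i(W_k)\le2q+4q$. Since $s_k(D)\le2\sum_{i\in D}\tau_i(W_k)$, the levels $k\ge1$ contribute at most $12q|D|$ to $\xi(D)$. Level $0$ contributes at most $2(q+m)|D|$. ∎

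### A.7 Proof of Proposition 3.1

Let $X=(x_1,\epsilon,\dots,\epsilon)^\top$ be a unit vector with $x_1>0$ and $0<\epsilon\le\lambda_B/(2n\lambda_C)$. Take $B^*=tv^\top$ with $\|v\|=1$, and let $C^*$ cancel the first row of $XB^*$. Write $\varepsilon_i$ for the noise rows. Then $y_1=\varepsilon_1$, and $\|y_i\|\to\infty$ for $i\ge2$ as $t\to\infty$.

Put $g_1=y_1$. For $i\ge2$, put $g_i=\lambda_Cy_i/\|y_i\|$ for the $\ell_1$ penalty, and $g_i=0$ for SCAD or MCP. Let $G$ have rows $g_i$. On the event $\|\varepsilon_1\|\le2\sqrt m$, which has probability at least $3/4$,

$$\|g_1\|<\lambda_C,\qquad\|X^\top G\|\le2\sqrt m+n\epsilon\lambda_C<\lambda_B.$$

For large $t$, the pair $(\hat B,\hat C)=(0,Y-G)$ therefore satisfies the stationarity conditions of both proximal subproblems. These subproblems are strictly convex for step sizes at most one, so the pair is a fixed point.

Its squared error is $\sum_{i\ge2}\|\varepsilon_i-g_i\|^2$. As $t\to\infty$, this converges to a possibly noncentral chi-square variable with $(n-1)m$ degrees of freedom, independent of $\varepsilon_1$. That variable is $\gtrsim nm$ with probability at least $3/4$. Since $(3/4)^2>1/2$, a large $t$ gives the claim. For the $\ell_1$ penalty, all fixed points minimize a convex objective whose loss is strictly convex in $\eta$, so they have the same fit. ∎

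### A.8 Proof of Theorem 5.2

Fix a small $\delta\le1/10$, and set

$$d=\lceil\delta N\rceil,\qquad p=\binom{N+d}d,\qquad n=p^2.$$

Then $2^d\le p\le(2e/\delta)^d$. Choose $c=c(\delta)\in(0,1/4)$ such that $2\exp(-\delta^{10}N/64\pi)\le p^{-4c}$ for large $N$. Put $m=\lceil p^c\rceil$ and $J=\lceil np^{-3c}\rceil$. The right side of (12) is then $o(n)$. Suppose that an estimator satisfies (12).

**The test.** Given $n$ samples $(a_i,z_i)$, round $a_i$ to $N^2$ binary places to obtain $\tilde a_i$. Let row $i$ of $X$ list the monomials of degree at most $d$ in $\tilde a_i$. Put $u_i=\frac12\cos(2\pi z_i)$, and draw independent signs $Y_{i1}$ with means $u_i$. Set the other columns of $Y$ to zero. Run the estimator and compute

$$\mathcal D=\frac1n\sum_i(\hat\eta_{i1}-u_i)^2.$$

This takes time $p^{O(b)}$, which is below $e^{c_*N}$ if $\delta$ is small enough in terms of $b$ and $c_*$.

**Continuous LWE samples.** Let $\phi_i=4\pi\sqrt N\langle a_i,v\rangle\sim N(0,8\pi N)$, and define $\tilde\phi_i$ in the same way from $\tilde a_i$. Then $|\phi_i-\tilde\phi_i|\le4\pi N2^{-N^2}=o(1/n)$. Given $v$ and $(a_i)$, the signs are independent with means $\frac\kappa2\cos\phi_i$, where $\kappa=e^{-\pi/N^2}$.

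Let $S=\{i:|\tilde\phi_i|>\delta^4d\}$. The Gaussian tail bound gives $\mathbb P(i\in S)\le p^{-4c}$. By Markov's inequality, $|S|\le J$ with probability tending to one.

Let $f$ be the degree-$d$ Taylor polynomial of the cosine. For $i\notin S$,

$$n\,|f(\tilde\phi_i)-\cos\tilde\phi_i|\le n(e\delta^4)^{d+1}\le(4e^3\delta^2)^d\to0.$$

Define $\eta^*_{i1}=\frac\kappa2f(\tilde\phi_i)$ outside $S$ and $\eta^*_{i1}=\frac\kappa2\cos\phi_i$ on $S$, with all other columns zero. This signal has the form (1) with $r^*\le1$ and $J^*\le|S|$.

The conditional law of the signs is within total variation $o(1)$ of independent signs with means $\eta^*_{i1}$. So (12) gives $\|\hat\eta-\eta^*\|_F^2/n\to0$ in probability. Also $\mathbb E(u_i-\frac\kappa2\cos\phi_i)^2\to0$. Hence $\mathcal D\to0$ in probability.

**Null samples.** Given $X$, $Y$ and the estimator's randomness, the $z_i$ are independent with densities $1+\frac12Y_{i1}\cos(2\pi z)\ge\frac12$. Each of the events $u_i\ge\frac14$ and $u_i\le-\frac14$ therefore has conditional probability at least $\frac16$. So does the event $|\hat\eta_{i1}-u_i|\ge\frac14$. By Hoeffding's inequality, $\mathcal D>1/200$ with probability tending to one.

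Comparing $\mathcal D$ with $1/200$ distinguishes the two cases, which contradicts Hypothesis H. ∎

## B Limitations and Future Work

Theorems 4.1 and 5.2 leave the exponent open: a small power of $p$ responses is conditionally insufficient, while order $q\le p$ suffices. The analysis assumes (6) and known bounds on $\sigma$ and $\mu$. It concerns $\eta^*$, as does (2), because $B^*$ and $C^*$ need not be separately identifiable on an arbitrary design. The fitted matrix may accordingly contain layered components beyond the form (1). The constants have not been optimized, and we report no numerical experiments.
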